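# Self-Similarity, Sparsity, and Superpopulations for Graphon Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Much of the theory of sparse networks concerns the graphs $G(n,\rho_nW)$, in which a fixed graphon $W$ is multiplied by a vanishing factor $\rho_n$. These laws are not Kolmogorov consistent, and D'Amour and Airoldi therefore treat them as tools for single-sample asymptotics that cannot describe a superpopulation. The inconsistency is a property of labelled graphs, however, and standard graphon methods ignore labels. It leaves open whether the sequence can describe growing samples from one infinite network once the labels are dropped.

In this paper, we answer this question in cut distance for integrable graphons at densities $n^{-\gamma}$, $0<\gamma<1$. A graphon is the rescaled limit of nested samples from some random infinite graph if and only if it is equivalent to a kernel that is homogeneous of degree $-\gamma$ in a uniformly distributed latent coordinate. Nothing is assumed about the law of the infinite graph. The characterization gives a sharp lower bound on the heterogeneity of the limit, and it excludes all block models and all graphons of constant degree. We then construct infinite graphs whose first $n$ actors have, up to relabelling, exactly the law $G(n,n^{-\gamma}W)$ for every $n$. For Chung–Lu models with positive weights, we determine precisely when this is possible. Fréchet weights of index $2/\gamma$ qualify and are the least dispersed weights that do, while Pareto weights never qualify.

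## 1 Introduction

D'Amour and Airoldi [9] separate two uses of a network model. A single-sample analysis describes one set of actors. A superpopulation analysis describes an infinite random graph from which samples of different sizes are taken. They show that infinitely exchangeable models misspecify the sparsity of a sparse superpopulation. Their moving target theorem then shows that a misspecified model which tracks the observed density must estimate different quantities as a nested sample grows.

The usual response to sparsity is to use a different exchangeable law at each size. One draws latent types $x_1,\dots,x_n$ independently and joins $i$ and $j$ with probability $\min\{1,\rho_nW(x_i,x_j)\}$, where $\rho_n\to0$ [1, 6]. The factor $\rho_n$ absorbs the sample size, and $W$ is meant to be what the samples have in common. Section 2.1 of [9] sets these sequences aside because they are not the marginals of any process. Indeed, the probability that actors 1 and 2 are joined depends on $n$.

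That argument requires each sample to be exchangeable in its actual labels. In a growing network, early and late actors may differ, and an analyst who does not know the order of arrival sees only an unlabelled graph. We therefore ask how far the negative conclusions of [9] extend to size-corrected models. For which $W$ can the unlabelled graphs $G(n,\rho_nW)$ be nested samples from one population?

### 1.1 A running example: Chung–Lu networks

Fix $0<\gamma<1$. Give the actors independent, identically distributed weights $f_i>0$, and join $i$ and $j$ with probability $\min\{1,n^{-\gamma}f_if_j\}$. Three choices of weights give three different answers.

- If the weights take finitely many values, no superpopulation reproduces the model, even asymptotically in cut distance.
- If $f=U^{-\gamma/2}$ with $U$ uniform (Pareto weights), some superpopulation reproduces it asymptotically. None reproduces it exactly at every $n$.
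- If $f=X^{-\gamma/2}$ with $X$ standard exponential (Fréchet weights), some superpopulation reproduces it exactly at every $n$.

The last two weight distributions have asymptotically equal upper tails.

### 1.2 Related work

Infinitely exchangeable graphs are dense or empty [17]. Sparse projective models have been obtained by changing the notion of exchangeability [5, 8, 21], or by revealing a Poisson process of latent positions through a growing window [19]. Borgs, Chayes, Cohn and Holden [5] contrast their projective graphon processes with the sequences $G(n,\rho_nW)$. The obstruction to nesting bounded graphons at polynomial rates is a simple edge count, and we claim no novelty for it.

Unbounded graphons are the setting of the limit theory of [6], recently extended in [15], and of the estimation theory of [4]. These works do not require the graphs in a sequence to be nested. Recent statistical work continues to read $\rho_n$ as a finite-sample scaling only [18].

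Homogeneous kernels are a classical way to build growing random graphs [3, 10], and the sufficiency half of our characterization is that construction. Our contribution is the converse, for arbitrary processes, together with the exact results at fixed sample sizes. The converse is an analogue of Lamperti's theorem that scaling limits are self-similar [13]. The idea of extracting a one-parameter scaling group from a larger symmetry group comes from the theory of operator-self-similar processes [11]. Our compactness argument extends the compactness of the automorphism group of a graphon [14].

### 1.3 Contributions

Section 2 defines asymptotic and exact embedding in a superpopulation. Section 3 proves the main result, which characterizes the graphons that embed asymptotically at polynomial rates, and derives the lower bounds. Section 4 constructs exact embeddings and characterizes them among Chung–Lu models. It includes a process that is sparse in the sense of [9] and along whose nested samples the effective estimand of a size-corrected exchangeable model stays fixed.

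### 1.4 Technical notes

A *graphon* is a symmetric Borel function $W\ge0$ on a standard Borel probability space $(\Omega,\mu)$, with $0<\|W\|_1<\infty$. A finite graph is viewed as a kernel on its vertex set with the uniform measure. The cut norm is
$$\|D\|_\square=\sup_{0\le g,h\le1}\Big|\iint D(x,y)g(x)h(y)\Big|.$$
The cut distance $\delta_\square$ is the infimum of the cut norm of the difference over couplings of the underlying spaces. Graphons at distance zero are *equivalent*. We use three facts.

**(F1)** If $\rho_n\to0$ and $n\rho_n\to\infty$, then $\delta_\square(G(n,\rho_nW)/\rho_n,W)\to0$ in probability [6, Theorem 2.14].

**(F2)** Let probability measures $\lambda_k\to\lambda$ weakly on a Polish space. Suppose a continuous coordinate with values in $[0,1]$ has law at most $C\mu$ under every $\lambda_k$. Then the same bound holds under $\lambda$. Moreover, Borel functions of this coordinate, or of two independent copies of it, may be treated as continuous when passing to limits in distribution. If such a function is integrable for $\mu$ or $\mu\otimes\mu$, its integrals against bounded continuous functions also converge. To see this, approximate it by continuous functions in measure or in $L^1$. The error is uniform in $k$, and finitely many such coordinates can be handled jointly.

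**(F3)** Equivalent graphons agree almost everywhere under some coupling, and so generate the same random graphs. This follows from (F2) by taking a weak limit of couplings.

## 2 Graphon Sequences and Superpopulations

### 2.1 Two notions of embedding

A *superpopulation* is any random simple graph $Y$ on $\mathbb N$. Write $Y_n$ for its restriction to $[n]$. This notation covers any sequence of samples that grows one actor at a time. All sparsity rates below refer to this sequence.

**Definition 1** (Superpopulation Limit). *A graphon $W$ is a superpopulation limit with normalization $(\rho_n)$, $\rho_n>0$, if some $Y$ satisfies $\delta_\square(Y_n/\rho_n,W)\to0$ in probability.*

**Definition 2** (Exact Embedding). *The sequence $G(n,\rho_nW)$ embeds exactly if there is a $Y$ such that, for every $n$, a uniformly random relabelling of $Y_n$ has the law $G(n,\rho_nW)$.*

Under Definition 2, every label-invariant statistic has the same sampling distribution in the superpopulation as in the graphon model. By (F1), an exact embedding gives a superpopulation limit whenever $\rho_n\to0$ and $n\rho_n\to\infty$.

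### 2.2 Self-similar graphons

Let $(\mathcal X,\kappa)$ be a standard Borel probability space. For $z=(u,x)\in(0,\infty)\times\mathcal X$ and $r>0$, write $rz=(ru,x)$.

**Definition 3** (Self-Similarity). *A symmetric Borel kernel $H\ge0$ on $(0,\infty)\times\mathcal X$ is $\gamma$-homogeneous if*
$$H(rz,rz')=r^{-\gamma}H(z,z')\qquad\text{for all }r>0.$$
*A graphon is $\gamma$-self-similar if it is equivalent to the restriction of such a kernel to $(0,1]\times\mathcal X$, with the measure $du\otimes\kappa$.*

Examples include $(uv)^{-\gamma/2}$, $\max(u,v)^{-\gamma}$ and $|u-v|^{-\gamma}$ for $0<\gamma<1$. Each may be multiplied by an arbitrary graphon on $\mathcal X$.

## 3 Main Result: Self-Similarity Theorem

**Theorem 1** (Self-similarity theorem). *Let $W$ be a graphon and $0<\gamma<1$. The following are equivalent.*

*(S1) $W$ is a superpopulation limit with some normalization satisfying $\liminf_n\log\rho_n/\log n\le-\gamma$.*

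*(S2) $W$ is $\gamma$-self-similar.*

*(S3) $W$ is a superpopulation limit with normalization $n^{-\gamma}$.*

Condition (S1) imposes no regularity on $\rho_n$ and requires polynomial decay only along a subsequence. Since $Y$ may be deterministic, the theorem also applies outcome by outcome when convergence is almost sure and the normalization is the observed density.

The proof that (S1) implies (S2) has three parts. The first finds rescaled copies of $W$ inside $W$. For $0<\theta<1$, call a Markov kernel $P$ on $\Omega$ a *$\theta$-copy* if
$$\mu P\le\mu/\theta\qquad\text{and}\qquad W(x',y')=\theta^{-\gamma}W(x,y)\ \text{ a.s.},$$
where $(x,x')$ and $(y,y')$ are independent draws from $\mu\otimes P$. One can think of $x$ as an actor's type in a smaller sample and $x'$ as its type in a larger one.

**Lemma 1.** *Under (S1), there are $\theta$-copies with $\theta$ arbitrarily close to 1.*

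*Proof.* Identify $\Omega$ with $[0,1]$, carrying a Borel measure $\mu$. Fix $t\in(0,1)$, write $n=\lceil tN\rceil$, and put $r=\limsup_N\rho_n/\rho_N$.

The number of edges of $Y_n$ is $(\tfrac12\|W\|_1+o_P(1))n^2\rho_n$, and $Y_N$ has at least as many. Hence $r\le t^{-2}$.

Also $r\ge t^{-\gamma}$. Otherwise, for some $\gamma'\in(0,\gamma)$, we would have $\rho_N\ge t^{\gamma'}\rho_{\lceil tN\rceil}$ for all large $N$. Iterating this $\log N/\log(1/t)+O(1)$ times gives $\rho_N\ge cN^{-\gamma'}$, contradicting (S1).

Pass to a subsequence on which $\rho_n/\rho_N\to r$. For each $N$, choose an outcome and couplings for which both $Y_N/\rho_N$ and $Y_n/\rho_n$ are within $\varepsilon_N\to0$ of $W$ in cut norm. Let $\alpha_i$ and $\beta_i$ be the conditional laws of the type of vertex $i$ under these respective couplings. Then
$$\lambda_N=\frac1n\sum_{i\le n}\beta_i\otimes\alpha_i$$
has first marginal $\mu$ and second marginal at most $\mu/t$.

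Consider triples $(i,x,x')$, with $i$ uniform on $[n]$ and $(x,x')\sim\beta_i\otimes\alpha_i$. On this space, $Y_n/\rho_n$ is within $\varepsilon_N$ of $W(x,y)$ in cut norm, and $Y_n/\rho_N$ is within $t^{-2}\varepsilon_N$ of $W(x',y')$. Therefore, with respect to $\lambda_N$,
$$\big\|(\rho_n/\rho_N)W(x,y)-W(x',y')\big\|_\square\to0 .$$

Let $\lambda=\mu\otimes P$ be a weak subsequential limit. By (F2), $\mu P\le\mu/t$, and $rW(x,y)-W(x',y')$ integrates to zero against every product $g(x,x')h(y,y')$ of continuous functions. It therefore vanishes $\lambda\otimes\lambda$-almost everywhere. So $P$ is a $\theta$-copy for $\theta=r^{-1/\gamma}\in[t^{2/\gamma},t]$. Now let $t\uparrow1$. □

Copies at different scales need not be compatible with each other. The second part assembles them into one population whose sampling laws are scale invariant.

**Lemma 2.** *Suppose $W$ has $\theta$-copies with $\theta$ arbitrarily close to 1. Then there are a standard Borel measure space $(\mathcal A,m)$, a Borel map $\tau:\mathcal A\to(0,\infty)$ sending $m$ to Lebesgue measure, and a symmetric Borel kernel $F\ge0$, such that:*

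*(P1) The restriction of $F$ to $\{\tau\le1\}$ is equivalent to $W$.*

*(P2) For independent $a_1,a_2,\dots$ with law $m_c=ce^{-c\tau}m$, the law of the array $\big(c\tau(a_i),\,c^{-\gamma}F(a_i,a_k)\big)_{i\ne k}$ does not depend on $c>0$.*

The third part converts this invariance in law into coordinates.

**Lemma 3.** *Any $(\mathcal A,m,\tau,F)$ as in Lemma 2 has a $\gamma$-self-similar restriction to $\{\tau\le1\}$.*

Lemmas 2 and 3 are proved in the appendices.

*Proof of Theorem 1.* The lemmas show that (S1) implies (S2), and (S3) trivially implies (S1).

Assume (S2), with kernel $H$. Let $Z_i=(\Gamma_i,x_i)$ be the points of a Poisson process of intensity $du\otimes\kappa$, ordered by first coordinate. Join $i$ and $j$ independently with probability $\min\{1,H(Z_i,Z_j)\}$. Given $\Gamma_{n+1}=s$, the first $n$ points in random order are independent with law $(du/s)\otimes\kappa$ on $(0,s]\times\mathcal X$. By homogeneity and (F3), the relabelled graph $Y_n$ then has law $G(n,s^{-\gamma}W)$. Since $\Gamma_{n+1}/n\to1$ almost surely, (F1) and bounded convergence give (S3). □

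**Remark 1.** The decay condition in (S1) cannot be dropped. Suppose $\rho_n\downarrow0$ is slowly varying, and let $W$ be any graphon. Draw independent types and join $i<j$ with probability $\min\{1,\rho_jW(x_i,x_j)\}$. Then $Y_n$ can be coupled to contain $G(n,\rho_nW)$. The expected number of extra edges is at most $\|W\|_1\sum_{j\le n}j(\rho_j-\rho_n)$, which is $o(n^2\rho_n)$ by Karamata's theorem. So $W$ is a superpopulation limit.

### 3.1 Lower bounds on heterogeneity

**Corollary 1** (Heterogeneity forced by sparsity). *Let $0<\gamma<1$, and let $W$ satisfy (S1) with $\|W\|_1=1$.*

*(i) The value of $W$ at a random pair is distributed as $U^{-\gamma/2}Z$, where $U$ is uniform and independent of $Z\ge0$. In particular, $W$ is not a block model, even one with countably many blocks and unbounded entries.*

*(ii) For every convex $\phi:[0,\infty)\to\mathbb R$,*
$$\iint\phi(W)\ \ge\ \int_0^1\phi\big((1-\tfrac\gamma2)s^{-\gamma/2}\big)\,ds .$$
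*In particular, $W\notin L^{2/\gamma}$. The superpopulation limit $(1-\frac\gamma2)\max(u,v)^{-\gamma}$ attains equality for every $\phi$.*

*(iii) The degree function $\int W(x,y)\,\mu(dy)$ is not almost everywhere constant.*

*Proof.* By Theorem 1 and (F3), we may take $W=H$. Put $M=\max(u,v)$. Then $M^2$ is uniform and independent of $(z/M,z'/M)$, and $H(z,z')=M^{-\gamma}H(z/M,z'/M)$. This proves the representation in (i). It shows that the law of $W$ has no positive atom, which rules out block models.

Since $\mathbb EZ=1-\gamma/2$, conditional Jensen's inequality gives (ii). The stated kernel has constant $Z$.

For (iii), let $Q$ be the probability measure on pairs with density $H$. Under $Q$, the maximum $M$ is independent of $\min(u,v)/M$, and $Q(M\le t)=t^{2-\gamma}$. Hence, as $t\uparrow1$,
$$Q(u>t,\ v>t)\le(1-t^{2-\gamma})\,Q\big(\min(u,v)/M>t\big)=o(1-t).$$
If the degree were constant, $u$ and $v$ would each be uniform under $Q$. The left side would then equal $1-2t+t^{2-\gamma}\sim\gamma(1-t)$, a contradiction. □

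### 3.2 Example: distance models on an interval and a circle

Let $W(x,y)=d(x,y)^{-\alpha}$, where $0<\alpha<1$ and positions are uniform. On an interval, $W$ is a superpopulation limit at density $n^{-\alpha}$. On a circle, $W$ has constant degree, so it is not a superpopulation limit at any polynomial rate. The two graphons belong to the same $L^q$ spaces and have the same singularity on the diagonal. Thus the restriction in Theorem 1 cannot be reduced to a tail condition.

## 4 Exact Superpopulations

The construction in Theorem 1 gives a graphon model with the random factor $\Gamma_{n+1}^{-\gamma}$. An exact embedding needs a prescribed factor at every fixed size. We obtain one by nesting the latent samples, using the following coupling as a tool. Its two-point case is a form of the stochastic ordering of binomial laws [12].

**Lemma 4.** *Let $\mu,\nu$ be probability measures on a standard Borel space, with $\mu(B)^n\ge\nu(B)^{n+1}$ for all Borel $B$. Then an i.i.d. sample of size $n$ from $\mu$ can be coupled to be a sub-multiset of an i.i.d. sample of size $n+1$ from $\nu$.*

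*Proof.* We use Blackwell's theorem for dichotomies on standard Borel spaces [2, 20]. It says that one Markov kernel sends $(P_0,P_1)$ to $(Q_0,Q_1)$ if, for each test $\varphi$, some test $\psi$ satisfies $P_0\psi\le Q_0\varphi$ and $P_1\psi\ge Q_1\varphi$.

Let $\mathcal E_s$ be the exponential law with mean $s$. For $0\le\varphi\le1$, the hypothesis and Jensen's inequality give
$$\mu\varphi=\int_0^1\mu(\varphi>s)\,ds\ \ge\ (\nu\varphi)^{(n+1)/n}.$$
An upper-tail test $\psi$ with $\mathcal E_{n+1}\psi=\nu\varphi$ has $\mathcal E_n\psi=(\nu\varphi)^{(n+1)/n}$. So one kernel sends $(\mathcal E_n,\mathcal E_{n+1})$ to $(\mu,\nu)$. Applying it independently to each point reduces the lemma, for this $n$, to the pair $(\mathcal E_n,\mathcal E_{n+1})$.

For that pair, both sample minima are standard exponential, and we make them equal. This settles $n=1$. For $n\ge2$, the excesses over the minimum are independent of it. They form $n-1$ independent draws from $\mathcal E_n$ in the smaller sample and $n$ from $\mathcal E_{n+1}$ in the larger. By the Neyman–Pearson lemma,
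$$\mathcal E_n(B)\ge\mathcal E_{n+1}(B)^{(n+1)/n}\ge\mathcal E_{n+1}(B)^{n/(n-1)}.$$
The lemma for $n-1$ therefore couples the excesses, completing the induction. □

**Theorem 2** (Exact embedding). *Let $H$ be $\gamma$-homogeneous, $\gamma>0$, and let $\pi$ be a probability measure on $(0,\infty)\times\mathcal X$ under which $H$ is a graphon $W$. Assume:*

*(E1) $\pi(tB)\le\pi(B)^t$ for all Borel $B$ and $0<t<1$.*

*(E2) $\rho_n>0$ is nonincreasing and $n^\gamma\rho_n$ is nondecreasing.*

*Then $G(n,\rho_nW)$ embeds exactly. Condition (E1) holds for $\pi=\mathcal E_1\otimes\kappa$ with any $\kappa$.*

*Proof.* Put $s_n=\rho_n^{-1/\gamma}$, and let $\mu_n$ be the law of $s_nZ$ for $Z\sim\pi$. By (E2), $t=s_n/s_{n+1}$ lies in $[n/(n+1),1]$. By (E1),
$$\mu_{n+1}(B)\le\mu_n(B)^t\le\mu_n(B)^{n/(n+1)},$$
so Lemma 4 applies at each step.

Gluing these couplings along their common marginals gives a sequence $Z_1,Z_2,\dots$ whose first $n$ terms, as a multiset, form an i.i.d. sample from $\mu_n$. Given the sequence, join $i$ and $j$ independently with probability $\min\{1,H(Z_i,Z_j)\}$. Since $H(s_nz,s_nz')=\rho_nH(z,z')$, the relabelled graph $Y_n$ has the required law.

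Finally, the Neyman–Pearson lemma gives $\mathcal E_1(tB)=\mathcal E_{1/t}(B)\le\mathcal E_1(B)^t$. Apply this to the sections of a set in $(0,\infty)\times\mathcal X$ and use Jensen's inequality to obtain (E1). □

### 4.1 Example: a sparse process with a fixed target

**Corollary 2** (Fréchet superpopulation). *Let $0<\gamma<2$, and let $W(u,v)=(uv)^{-\gamma/2}$ with standard exponential types. Then $G(n,n^{-\gamma}W)$ embeds exactly in a process $Y$ with the following properties.*

*(i) $Y$ is sparse in the sense of [9, Definition 3]: its expected density on $V$ tends to zero as $|V|\to\infty$, uniformly over finite $V\subset\mathbb N$.*

*(ii) For any graphon family $(W_\vartheta)$ with $W_{\vartheta_0}=W$, and for every $n$, the value $\vartheta_0$ maximizes the expected log-likelihood of the model $G(n,n^{-\gamma}W_\vartheta)$ at $Y_n$.*

*Proof.* Use the process in Theorem 2. The expected number of $Z_j$ in $(0,x]$ is $\lim_nn(1-e^{-x/n})=x$. Hence, almost surely, $Z_j\to\infty$ and $Z_*=\min_jZ_j>0$. For $i<j$,
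$$\mathbb P(Y_{ij}=1)\le\mathbb E\min\{1,(Z_*Z_j)^{-\gamma/2}\},$$
and the right side tends to zero as $j\to\infty$. So only finitely many dyads have probability above any given $\varepsilon>0$, which proves (i).

The likelihood in (ii) is invariant under relabelling. Its expected logarithm is therefore the same at $Y_n$ as at $G(n,n^{-\gamma}W)$, and Gibbs' inequality applies. □

This $W$ lies in $L^q$ for every $q<2/\gamma$. Together with Corollary 1, it gives a sharp threshold. For $0<\gamma<1$ and $q\ge1$, some $L^q$ graphon embeds at density $n^{-\gamma}$ if and only if $\gamma q<2$, and the threshold is the same for Definitions 1 and 2.

### 4.2 Exact embedding of Chung–Lu models

For rank-one graphons, condition (E1) is also necessary. The superpopulation in the next theorem is not assumed to have latent variables of its own.

**Theorem 3** (Exact Chung–Lu superpopulations). *Let $0<\gamma<1$ and $W(x,y)=f(x)f(y)$, where $f>0$ is integrable. Put $X=f^{-2/\gamma}$. Then $G(n,n^{-\gamma}W)$ embeds exactly if and only if*
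$$\mathbb P(X\in tB)\le\mathbb P(X\in B)^t\qquad\text{for all Borel }B\subset(0,\infty),\ 0<t<1.\tag{1}$$
*When it does, $f/\mathbb Ef$ dominates $\xi/\mathbb E\xi$ in the convex order, where $\xi$ is Fréchet of index $2/\gamma$. In particular,*
$$\frac{\mathbb Ef^2}{(\mathbb Ef)^2}\ \ge\ \frac{\Gamma(1-\gamma)}{\Gamma(1-\gamma/2)^2},$$
*and Fréchet weights attain equality.*

*Proof.* Sufficiency is Theorem 2 with $H(u,v)=(uv)^{-\gamma/2}$.

For necessity, let $Y$ be an exact embedding. By inner regularity, it suffices to treat nonempty compact $B$. Set
$$C=\{x^{-\gamma/2}:x\in B\},\qquad M=\max C,\qquad n=\lceil tN\rceil,\qquad\rho=n^{-\gamma}.$$
Fix $0<\varepsilon<1/4$ and put $\eta=\varepsilon^4/(M^2+5)$. Write $e(S)$ for the number of edges inside $S$. Call an $n$-vertex graph *fitted* if there are $w_i\in C$ such that
$$|2e(S)-\rho\,w(S)^2|\le\eta\rho n^2\quad\text{for every }S,\qquad\text{where }w(S)=\sum_{i\in S}w_i .$$
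This property is invariant under relabelling. We bound its probability for $Y_n$ in two ways.

Both bounds use the following estimate. Take any graph with independent edges on at most $N$ vertices, and fix $\eta'>0$. By Bernstein's inequality and a union bound,
$$|e(S)-\mathbb Ee(S)|\le\eta'\big(\mathbb Ee(S)+\rho n^2\big)\quad\text{for all }S,\tag{2}$$
except with probability $2^{N+1}\exp(-c_{\eta'}n^{2-\gamma})=e^{-\omega(n)}$. The bound is uniform in the edge probabilities, and we apply it conditionally on the weights.

*Lower bound.* In $G(N,N^{-\gamma}W)$, condition on all $X_i$ lying in $tB$. Then $w_i=t^{\gamma/2}f_i\in C$, and the edge probabilities are $(1+o(1))\rho w_iw_j$. By (2) with small $\eta'$, every induced $n$-vertex subgraph is fitted, with conditional probability tending to one. This event is also invariant under relabelling, and $Y_n$ is an induced subgraph of $Y_N$. Hence, for large $N$,
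$$\mathbb P(Y_n\text{ is fitted})\ge\tfrac12\,\mathbb P(X\in tB)^N.\tag{3}$$

*Upper bound.* Suppose $G(n,\rho W)$ is fitted by $(w_i)$ and satisfies (2) with $\eta'=\eta$. Define
$$S_+=\{i:f_i\ge w_i+\varepsilon\},\qquad S_-=\{i:f_i\le w_i-\varepsilon\}.$$
For large $n$ we have $\rho(M+\varepsilon)^2\le1$, and so
$$2\mathbb Ee(S_+)\ge\rho\big(w(S_+)^2+\varepsilon^2|S_+|^2\big)-O(\rho n),$$
$$2\mathbb Ee(S_-)\le\rho\big(w(S_-)^2-\varepsilon^2|S_-|^2\big).$$
If either set $S$ had at least $\varepsilon n$ elements, (2) would give
$$|2e(S)-\rho w(S)^2|\ge\big(\varepsilon^4-\eta(M^2+3)-o(1)\big)\rho n^2>\eta\rho n^2,$$
contradicting the fit. Thus all but at most $2\varepsilon n$ of the true weights lie in the $\varepsilon$-neighbourhood $C^\varepsilon$ of $C$. With $h$ the binary entropy,
$$\mathbb P(Y_n\text{ is fitted})\le e^{nh(2\varepsilon)}\,\mathbb P(f\in C^\varepsilon)^{(1-2\varepsilon)n}+e^{-\omega(n)}.\tag{4}$$

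Compare (3) and (4), take $n$-th roots, and let $N\to\infty$ and then $\varepsilon\to0$. This gives $\mathbb P(X\in tB)^{1/t}\le\mathbb P(f\in C)=\mathbb P(X\in B)$, which is (1).

*Convex order.* Put $\Lambda(x)=-\log\mathbb P(X>x)$. Taking $B=(x,\infty)$ in (1) gives $\Lambda(tx)\ge t\Lambda(x)$. The generalized inverse $g$ of $\Lambda$ therefore has $g(s)/s$ nondecreasing. For standard exponential $E$, the variable $g(E)$ has the law of $X$. We may thus realize $f$ as $\xi k(\xi)$, where $\xi=E^{-\gamma/2}$ and $k$ is nondecreasing.

Let $a=\xi/\mathbb E\xi$ and $b=f/\mathbb Ef$. There is an $a_0>0$ such that $b\le a$ when $a<a_0$ and $b\ge a$ when $a>a_0$. For convex $\phi$, with right derivative $\phi'$,
$$\phi(b)-\phi(a)\ge\phi'(a)(b-a)\ge\phi'(a_0)(b-a).$$
Taking expectations proves the convex ordering. The moment bound follows from $\mathbb E\xi^p=\Gamma(1-p\gamma/2)$. □

If the weights are bounded away from zero, then $x^*=\operatorname{ess\,sup}X$ is finite, and (1) fails for $B=(x^*,\infty)$. This excludes all Pareto weights and completes the running example.

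## 5 Discussion

The gap identified in [9] between sparse graphon sequences and superpopulations has a precise extent. At densities $n^{-\gamma}$ with $0<\gamma<1$, it persists for every graphon that is not $\gamma$-self-similar, even when labels are ignored and only cut convergence is required. For self-similar graphons it closes asymptotically. For the models of Theorem 2 it closes exactly, for every label-invariant procedure.

The results have three limits.

- Corollary 2 fixes the target along one nested sequence, which is the setting of the moving target theorem. It does not establish Criterion 1 of [9], which ranges over all actor sets. It also does not contradict the moving target theorem, whose model families are projective as labelled laws.
- We have characterized exact embedding only for positive rank-one graphons. For general graphons, Theorem 1 gives a necessary condition and Theorem 2 a sufficient one.
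- The characterizations require diverging average degree. Theorem 2 also gives exact embeddings at $\gamma=1$, but we have no converse there.

## References

[1] P. J. Bickel and A. Chen. A nonparametric view of network models and Newman–Girvan and other modularities. *PNAS*, 106:21068–21073, 2009.

[2] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24:265–272, 1953.

[3] B. Bollobás, S. Janson, and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures Algorithms*, 31:3–122, 2007.

[4] C. Borgs, J. T. Chayes, H. Cohn, and S. Ganguly. Consistent nonparametric estimation for heavy-tailed sparse graphs. arXiv:1508.06675.

[5] C. Borgs, J. T. Chayes, H. Cohn, and N. Holden. Sparse exchangeable graphs and their limits via graphon processes. *J. Mach. Learn. Res.*, 18, 2018.

[6] C. Borgs, J. T. Chayes, H. Cohn, and Y. Zhao. An $L^p$ theory of sparse graph convergence I. *Trans. Amer. Math. Soc.*, 372:3019–3062, 2019.

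[7] C. Borgs, J. Chayes, and L. Lovász. Moments of two-variable functions and the uniqueness of graph limits. *Geom. Funct. Anal.*, 19:1597–1619, 2010.

[8] F. Caron and E. B. Fox. Sparse graphs using exchangeable random measures. *J. R. Stat. Soc. B*, 79:1295–1366, 2017.

[9] A. D'Amour and E. Airoldi. Misspecification, sparsity, and superpopulation inference for sparse social networks. Manuscript, Harvard University.

[10] R. Durrett and H. Kesten. The critical parameter for connectedness of some random graphs. In *A Tribute to Paul Erdős*. Cambridge University Press, 1990.

[11] W. N. Hudson and J. D. Mason. Operator-self-similar processes in a finite-dimensional space. *Trans. Amer. Math. Soc.*, 273:281–297, 1982.

[12] A. Klenke and L. Mattner. Stochastic ordering of classical discrete distributions. arXiv:0903.1361.

[13] J. Lamperti. Semi-stable stochastic processes. *Trans. Amer. Math. Soc.*, 104:62–78, 1962.

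[14] L. Lovász and B. Szegedy. The automorphism group of a graphon. *J. Algebra*, 421:136–166, 2015.

[15] B. Mehrdad. An $L\log L$ theory of sparse graph convergence. arXiv:2611.02187.

[16] D. Montgomery and L. Zippin. *Topological Transformation Groups*. Interscience, 1955.

[17] P. Orbanz and D. M. Roy. Bayesian models of graphs, arrays and other exchangeable random structures. *IEEE Trans. Pattern Anal. Mach. Intell.*, 37:437–461, 2015.

[18] Y. Song and S. C. Olhede. Joint estimation of sparse multilayer networks via graph limits. arXiv:2608.14536.

[19] N. A. Spencer and C. R. Shalizi. Projective, sparse and learnable latent position network models. *Ann. Statist.*, 51, 2023.

[20] E. Torgersen. *Comparison of Statistical Experiments*. Cambridge University Press, 1991.

[21] V. Veitch and D. M. Roy. The class of random graphs arising from exchangeable random measures. arXiv:1512.03099.

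## A Proof of Lemma 2

**A population with one discrete scale.** Take $\Omega=[0,1]$, and let $P$ be a $\theta$-copy. Then $\nu=(\mu-\theta\mu P)/(1-\theta)$ is a probability measure, and telescoping gives
$$\mu=\sum_{j\ge0}(1-\theta)\theta^j\,\nu P^j.\tag{5}$$

Give an actor a time $\tau$, distributed according to Lebesgue measure on $(0,\infty)$. If $\theta^{-k+1}<\tau\le\theta^{-k}$, with $k\in\mathbb Z$, also give it a Markov chain $(X_l)_{l\ge k}$ with kernel $P$ and $X_k\sim\nu$.

By (5), conditionally on $\tau\le\theta^{-l}$, the pair $(X_l,X_{l+1})$ has law $\mu\otimes P$. For almost every pair of actors, the quantity
$$F_\theta=\theta^{\gamma l}\,W(X_l,X'_l)$$
is therefore the same for all $l$ with $\theta^{-l}\ge\max(\tau,\tau')$.

Draw actors independently, conditioned on $\tau\le s$, and let $\mathcal L^\theta_s$ be the law of the array $(\tau_i/s,\ s^\gamma F_\theta(i,k))_{i\ne k}$. The map $(\tau,(X_l))\mapsto(\theta\tau,(X_{l+1}))$ sends the conditional law for $s$ to that for $\theta s$, and it multiplies $F_\theta$ by $\theta^{-\gamma}$. Hence
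$$\mathcal L^\theta_{\theta s}=\mathcal L^\theta_s\qquad\text{for all }s>0.\tag{6}$$

**Passing to a continuous scale.** We place these populations on the common space $\mathcal A=(0,\infty)\times\Omega^{\mathbb N}$. For $j\in\mathbb N$, let $j_\theta=\theta^{-l}$ be the least integer power of $\theta$ that is at least $j$. Record $x_j=X_l$ if $\tau\le j$, and $x_j=0$ otherwise. Let $m^\theta$ be the resulting measure of $(\tau,x_1,x_2,\dots)$.

On $\{\tau\le j\}$, the image of $m^\theta$ under $x_j$ is at most $j_\theta\mu$. For almost every pair of actors in this set, $F_\theta=j_\theta^{-\gamma}W(x_j,y_j)$. Also $j_\theta\to j$ as $\theta\uparrow1$.

The probability measures $e^{-\tau}m^\theta$ are tight, because their time marginal is fixed and $\Omega^{\mathbb N}$ is compact. Let $\theta\uparrow1$ along a sequence on which they converge weakly to $e^{-\tau}m$. The time marginal of $m$ is Lebesgue measure, so the conditional laws given $\tau\le s$ also converge.

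By (F2), the image of $m|_{\{\tau\le j\}}$ under $x_j$ is at most $j\mu$. Both measures have mass $j$, so they are equal. Again by (F2),
$$F=j^{-\gamma}W(x_j,y_j)$$
is almost everywhere independent of the choice of $j\ge\max(\tau,\tau')$. Taking $j=1$ proves (P1). The same fact shows that $\mathcal L^\theta_s$ converges to the corresponding law $\mathcal L_s$ for $(m,\tau,F)$.

Given $s$, choose integer powers $s_\theta$ of $\theta$ with $s_\theta\to s$. The conditional laws of one actor given $\tau\le s_\theta$ and given $\tau\le s$ are at total variation distance tending to zero. By (6),
$$\mathcal L_s=\lim\mathcal L^\theta_{s_\theta}=\lim\mathcal L^\theta_1=\mathcal L_1 .$$

Finally, let $M_k$ be the image of $m^{\otimes k}$ under the array of times and kernel values, and let $S_c(\tau,F)=(c\tau,c^{-\gamma}F)$. The identity $\mathcal L_{R/c}=\mathcal L_R$ says that $c^k(S_c)_*M_k=M_k$ on the set where all times are at most $R$. Letting $R\to\infty$ and multiplying by $\exp(-\sum_i\tau_i)$ gives (P2). □

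## B Proof of Lemma 3

We use two published results.

- Every bounded graphon on a Lebesgue space is almost everywhere the pull-back of its quotient by twin classes, which is again Lebesgue and is almost twin-free. Two almost twin-free bounded graphons on Lebesgue spaces with the same homomorphism densities are isomorphic modulo null sets [7, Theorems 3.2(v) and 2.1(i)]. Here two points are twins if their rows agree almost everywhere.
- If $\mathcal K$ is a closed normal subgroup of a locally compact group $\mathcal G$, every continuous one-parameter subgroup of $\mathcal G/\mathcal K$ lifts to one of $\mathcal G$ [16, §4.15].

**Scaling maps exist.** Fix a Borel injection $\iota:\mathbb R^2\to[0,1]$ and define
$$U_c(a,b)=\iota\big(c\tau(a)+c\tau(b),\ c^{-\gamma}F(a,b)\big).$$
By (P2), the bounded graphons $(\mathcal A,m_c,U_c)$ all have the same homomorphism densities.

Pass to the twin quotient for $U_1$. Both $\tau$ and $F$ descend to it, and (P1) and (P2) are preserved. After removing a null set, we may assume that $\mathcal A$ is a Borel subset of $[0,1]$ and that
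$$\tau(a)=\tau(\tilde a)\ \text{ and }\ F(a,\cdot)=F(\tilde a,\cdot)\ \text{ a.e.}\quad\Longrightarrow\quad a=\tilde a.\tag{7}$$

Every $U_c$ is now twin-free. So for each $c$ there is a bijection $T$, modulo null sets, with $T_*m_c=m_1$ and $U_1(Ta,Tb)=U_c(a,b)$. Decoding $\iota$ gives, almost everywhere,
$$\tau(Ta)=c\tau(a),\qquad F(Ta,Tb)=c^{-\gamma}F(a,b),\qquad\text{and hence}\quad T_*m=m/c.\tag{8}$$

Let $\mathcal G$ be the group of all bijections modulo null sets that satisfy (8) for some $c=c(T)$. The homomorphism $c:\mathcal G\to(0,\infty)$ is onto.

**The scaling maps form a locally compact group.** Give $\mathcal G$ the strong operator topology of the unitaries $g\mapsto c(T)^{1/2}g\circ T$ on $L^2(m)$. This makes it a metrizable topological group. The inner product of $\mathbf 1_{\{\tau\le1\}}$ with its image is $\min(c,1/c)^{1/2}$, so $c$ is continuous.

We claim that $c$ is proper. Suppose $c_k=c(T_k)\to c\in(0,\infty)$, and let $\lambda_k$ be the law of $(a,T_ka)$ under $m_{c_k}$. Its second marginal is $m_1$. Its first marginal converges to $m_c$ in total variation and is eventually at most $4m_{c/2}$. Let $\lambda$ be a weak subsequential limit on $[0,1]^2$.

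By (F2), $\lambda$-almost every $(a,a')$ satisfies $\tau(a')=c\tau(a)$ and
$$F(a',b')=c^{-\gamma}F(a,b)\qquad\text{for }\lambda\text{-almost every }(b,b').$$
By (7), both coordinate projections are injective on the Borel set of such pairs in $\mathcal A^2$. By the Lusin–Souslin theorem, this set is the graph of a Borel bijection $T$ between sets of full measure. Since $T_*m_c=m_1$, we have $T\in\mathcal G$.

For bounded Borel $g,h$ supported on $\{\tau\le R\}$, (F2) gives, along the subsequence,
$$\int g\cdot(h\circ T_k)\,dm=c_k^{-1}\!\int g(a)e^{c_k\tau(a)}h(a')\,d\lambda_k\ \longrightarrow\ \int g\cdot(h\circ T)\,dm .$$
So the unitaries converge weakly to a unitary, and therefore strongly. This proves properness.

It follows that $\mathcal G$ is locally compact and $\sigma$-compact. By the open mapping theorem, $\mathcal G/\ker c\cong(0,\infty)$. The lifting theorem now provides a continuous homomorphism $r\mapsto T_r$ with $c(T_r)=r$. It is continuous in $m_1$-measure, so we may choose a jointly Borel version of $(r,a)\mapsto T_ra$.

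**Homogeneous coordinates.** Take $(\mathcal X,\kappa)=(\mathcal A,m_1)$ and define
$$\Phi(u,a)=T_{u/\tau(a)}\,a .$$
For Borel $g\ge0$, the substitution $u=r\tau(a)$ and (8) give
$$\begin{aligned}\iint g(\Phi(u,a))\,du\,\kappa(da)&=\int_0^\infty\!\!\int g(T_ra)\,\tau(a)e^{-\tau(a)}\,m(da)\,dr\\&=\int g(a)\int_0^\infty\frac{\tau(a)}{r^2}e^{-\tau(a)/r}\,dr\;m(da)=\int g\,dm .\end{aligned}$$
Thus $\Phi$ sends $du\otimes\kappa$ to $m$. By Fubini's theorem, $\tau(\Phi(u,a))=u$ almost everywhere, and for each $r$ we have $\Phi(rz)=T_r\Phi(z)$ for almost every $z$.

The kernel $H_0(z,z')=F(\Phi z,\Phi z')$ therefore satisfies $H_0(rz,rz')=r^{-\gamma}H_0(z,z')$ almost everywhere, for each $r$. Its restriction to $\{u\le1\}$ is a pull-back of the restriction of $F$ to $\{\tau\le1\}$.

To remove the exceptional sets, let $u,v$ be the first coordinates of $z,z'$ and put
$$H(z,z')=\int_0^\infty r^\gamma H_0(rz,rz')\,(u+v)e^{-r(u+v)}\,dr,$$
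with value zero where the integral is infinite. A change of variables shows that $H$ is $\gamma$-homogeneous everywhere, and Fubini's theorem shows that $H=H_0$ almost everywhere. □
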